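# Entangled codewords can improve the low-rate error exponents of erasure and depolarizing channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study unassisted classical communication at low positive rates. For the quantum erasure channel with input dimension $d$ and erasure probability $p$, codes with separable codewords have the classical zero-rate error exponent $(1-1/d)\ln(1/p)$. We prove that entangled codewords exceed this value whenever $0<p\le 1/5$ and $d\ge C\ln(1/p)$, where $C$ is a very large absolute constant. In the regime $\ln d\ll\ln(1/p)\ll d$, they attain the zero-rate exponent of a classical erasure channel with $(2-o(1))d$ letters, and no code exceeds that of a classical erasure channel with $(4+o(1))d$ letters. For every $d\ge2$ and $0<p<1$, classical feedback strictly improves on all codes without feedback at sufficiently low rates. We also obtain an entanglement advantage in dimension two. For the qubit depolarizing channel that contracts the Bloch vector by a factor $\eta$ with $0<\eta^2<2/3$, spin-squeezed codewords have a larger low-rate error exponent than all separable codes. This range includes every nonconstant entanglement-breaking qubit depolarizing channel. Whether entanglement helps on erasure channels of small dimension remains open.

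## 1 Introduction

### 1.1 Background and motivation

The erasure and depolarizing channels are standard examples of quantum channels for which classical coding achieves the classical capacity [BDS97, Kin03]. The sender can use one orthonormal basis, and the receiver can measure in that basis. Capacity, however, does not describe how quickly the error probability vanishes. That is the role of the error exponent, or reliability function.

Wilde recently determined the exact performance of the quantum erasure channel with classical feedback [Wil26]. Without feedback, he showed that classical codes have the optimal error exponent above a critical rate, and that nonorthogonal states can outperform classical codes at blocklength four. He asked whether nonorthogonal or entangled codewords improve the exponent at lower rates. His bounds also leave undecided whether feedback improves it.

The classical exponent is itself unknown at most low rates, but its limit at rate zero is known. That limit is governed by Plotkin's averaging argument: some two words of a large $d$-ary code agree in about a fraction $1/d$ of their positions, or more. The same argument forces two quantum codewords to have average single-site overlap about $1/d$ or more. We investigate how much error probability this unavoidable overlap must cause.

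### 1.2 Summary of results

Let $\underline E(R)$ and $\overline E(R)$ be the lower and upper error exponents at rate $R$ without feedback. Let $\underline E_0$ and $\overline E_0$ be their limits as $R\downarrow0$. A superscript "sep" restricts the codewords to be fully separable, with no restriction on the decoder.

For the erasure channel, set $\ell=\ln(1/p)$. Proposition 2.4 gives the benchmark $E_0^{\rm sep}=(1-1/d)\ell$, so nonorthogonality alone gives no gain at rate zero. Our main result, Theorem 4.2, shows that entanglement does give a gain:

$$
\underline E_0\ge\Big(1-\frac{0.998}{d}\Big)\ell
\qquad\text{if } 0<p\le\tfrac15\text{ and } d\ge C\ell. \tag{1.1}
$$

Our proof gives $C=4\times10^{17}$, which we have not tried to optimize. For sufficiently small $p$ and a larger constant $C$, the number $0.998$ can be replaced by any number greater than $1/2$.

Theorem 5.3 gives converses for arbitrary codewords and all $d\ge2$, $0<p<1$. Together with Theorem 4.2, it yields

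$$
\Big(1-\frac{1+o(1)}{2d}\Big)\ell\;\le\;\underline E_0\;\le\;\overline E_0\;\le\;\Big(1-\frac{1-o(1)}{4d}\Big)\ell
\tag{1.2}
$$

when $\ell/\ln d\to\infty$ and $\ell/d\to0$. With feedback, the zero-rate exponent is $\ell$. In this regime, therefore, entanglement asymptotically closes at least one half and at most three quarters of the gap between classical codes and feedback. Under the assumptions of (1.1), we obtain

$$
\overline E^{\rm sep}(R)<\underline E(R)\le\overline E(R)<E^{\rm fb}(R)
\tag{1.3}
$$

for all sufficiently small $R>0$. The last inequality holds at low rates for every $d\ge2$ and $0<p<1$.

Finally, Theorem 6.2 proves $\underline E_0>E_0^{\rm sep}$ for the qubit depolarizing channel with $0<\eta^2<2/3$. Thus the effect occurs for qubits, and even for channels that break entanglement.

Both constructions start from nonorthogonal product codewords. A test between two such codewords suffers from channel noise and also from the quantum fluctuations of the test statistic. We use entanglement to suppress these fluctuations. The difficulty is that each codeword must do so for all of its competitors at once, although the corresponding statistics do not commute.

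### 1.3 Relation to prior work

Gallager introduced the expurgated exponent [Gal65], which is tight at rate zero for classical channels without zero-error capacity [SGB67]. The corresponding results for classical–quantum channels are due to Burnashev and Holevo [BH98], Holevo [Hol00], and Dalai [Dal13]. They concern product codewords. Our separable benchmark is essentially a special case of that theory, and we apply Holevo's bound to entangled blocks.

Entangled inputs can increase the Holevo information [Has09] and zero-error capacities [Dua09, CCH09] of specially constructed channels. The channels considered here have additive Holevo information [BDS97, Kin03]. Bennett, Fuchs, and Smolin found an entanglement advantage for two messages and two channel uses [BFS96], which does not imply an advantage in an exponent. For two messages sent through a measurement channel, entanglement does not improve the exponent [HHBC17]. Cheng and Berta proved superadditivity of the entanglement-assisted random-coding exponent [CB26], and Mao and Fang studied the reliability of entanglement transmission over erasure channels [MF26]. Those two works treat different communication tasks. To our knowledge, no entanglement advantage in the unassisted classical error exponent was known for an erasure or depolarizing channel.

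Several of our tools are established. The erasure construction uses the truncated inclusion–exclusion sums familiar from the Bonferroni inequalities. The depolarizing construction is a multimode form of spin squeezing [KU93]. The converse uses the argument of Nussbaum and Szkoła [NS09], together with Lipschitz observables and a site-by-site interpolation of the kind used for the quantum Wasserstein distance [DMTL21].

### 1.4 Organization of the paper

Section 2 fixes the model and evaluates the separable benchmark. Section 3 constructs states that obey many noncommuting constraints, and Section 4 turns them into erasure codes. Section 5 proves the converses. Section 6 treats the depolarizing channel, and Section 7 lists open questions.

## 2 Notation and communication model

All logarithms are natural. For a unit vector $\psi$, we use the same letter for its density operator and write $\psi_S$ for its marginal on a set $S$ of sites. The symbol $\{H>x\}$ denotes a spectral projector of the Hermitian operator $H$.

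### 2.1 Channels, codes, and exponents

The erasure channel transmits a system of dimension $d\ge2$ with probability $1-p$ and otherwise outputs an orthogonal flag. Throughout, $0<p<1$, and we set

$$
t=\frac{1-p}{p},\qquad \ell=\ln\frac1p=\ln(1+t).
$$

An input $\psi$ on $n$ sites produces the output $\bigoplus_{S\subseteq[n]}p^nt^{|S|}\psi_S$.

The qubit depolarizing channel is $\mathcal D_\eta(X)=\eta X+(1-\eta)\operatorname{Tr}[X]\,I/2$, with $-1/3\le\eta<1$. It is self-adjoint, and it is entanglement breaking when $|\eta|\le1/3$.

A code consists of $M$ states on $n$ input systems and a measurement on the $n$ outputs. There is no feedback and no shared entanglement. Let $\varepsilon^*(n,M)$ be the least average error probability. We define $\underline E(R)$ and $\overline E(R)$ as the lower and upper limits of $-n^{-1}\ln\varepsilon^*(n,\lceil e^{nR}\rceil)$.

The error is affine in each codeword. Optimal codewords may therefore be taken pure, and optimal separable codewords may be taken to be pure product states.

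With classical feedback, the erasure exponent below capacity is the binary relative entropy $E^{\rm fb}(R)=D(R/\ln d\,\|\,1-p)$ [Wil26, Corollary 8.6]. It tends to $\ell$ as $R\downarrow0$.

### 2.2 Reduction to pairs of codewords

For achievability, we use $Q(\omega,\omega')=\operatorname{Tr}[\sqrt\omega\sqrt{\omega'}]$. The Cauchy–Schwarz inequality gives

$$
Q(\omega,\omega')^2\le\operatorname{Tr}[\omega T]\operatorname{Tr}[\omega'T^{-1}]\qquad\text{for every }T>0. \tag{2.1}
$$

**Lemma 2.1 (From an inner code to positive rates).** *If $\omega_1,\dots,\omega_K$ are the outputs of $K$ input states on $n$ channel uses, then*

$$
\underline E_0\ge-\frac1{nK^2}\sum_{j,j'=1}^K\ln Q(\omega_j,\omega_{j'}).
$$

*Proof.* Holevo's expurgated bound [Hol00, Eq. (25)] states that, for every $s\ge1$, there are $M$ words of length $N$ over these states with maximum error at most

$$
\Big(4(M-1)\Big[K^{-2}\sum_{j,j'}Q(\omega_j,\omega_{j'})^{1/s}\Big]^N\Big)^s.
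$$

Hence $\underline E(R)\ge-\frac sn\ln\big[K^{-2}\sum_{j,j'} Q(\omega_j,\omega_{j'})^{1/s}\big]-sR$. Let $R\downarrow0$ and then $s\to\infty$. ∎

For converses, we use the least sum of the two testing errors,

$$
\Omega(\omega,\omega')=\min_{0\le P\le I}\big(\operatorname{Tr}[P\omega]+\operatorname{Tr}[(I-P)\omega']\big)=1-\tfrac12\|\omega-\omega'\|_1.
$$

A projector attains the minimum, and a partial trace cannot decrease $\Omega$.

**Lemma 2.2 (Nussbaum–Szkoła bound).** *Let $\omega=\sum_j\alpha_jE_j$ and $\omega'=\sum_k\beta_kF_k$, where the coefficients are positive and each of the two families consists of mutually orthogonal projectors. Then*

$$
\Omega(\omega,\omega')\ge\sum_{j,k}\frac{\alpha_j\beta_k}{\alpha_j+\beta_k}\operatorname{Tr}[E_jF_k]\ge\frac12\operatorname{Tr}[\omega\omega'].
$$

*Proof.* For a projector $P$, the sum of the errors is at least

$$
\sum_{j,k}\big(\alpha_j\|E_jPF_k\|_2^2+\beta_k\|E_j(I-P)F_k\|_2^2\big).
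$$

Apply $\alpha\|X\|_2^2+\beta\|Y\|_2^2\ge\frac{\alpha\beta}{\alpha+\beta}\|X+Y\|_2^2$ to each term. The second inequality of the lemma follows from $\alpha_j+\beta_k\le2$. ∎

Define the total single-site overlap by $\Sigma(\psi,\psi')=\sum_{i=1}^n\operatorname{Tr}[\psi_i\psi'_i]$.

**Lemma 2.3 (Plotkin averaging).** *A code with $M\ge4$ messages and average error $\varepsilon$ contains codewords $\psi,\psi'$ with $\Sigma(\psi,\psi')\ge n(1/d-2/M)$ whose outputs satisfy $\Omega\le4\varepsilon$.*

*Proof.* There are $M'\ge M/2$ messages with error at most $2\varepsilon$, and any two of them have $\Omega\le4\varepsilon$. At each site, the average of their marginals has purity at least $1/d$. The sum of $\Sigma$ over ordered pairs of distinct such messages is therefore at least $n(M'^2/d-M')$. This sum has fewer than $M'^2$ terms, all nonnegative. ∎

### 2.3 The separable benchmark

**Proposition 2.4 (Zero-rate exponent of separable codes).** *For separable codes, the lower and upper zero-rate exponents coincide. Their value is $E_0^{\rm sep}=(1-1/d)\ell$ for the erasure channel and $E_0^{\rm sep}=-\frac14\ln(1-\eta^2)$ for $\mathcal D_\eta$. Moreover, $\overline E^{\rm sep}(R)\le E_0^{\rm sep}$ for every $R>0$.*

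*Proof.* Lemma 2.1 with $n=1$ and an orthonormal basis gives achievability. For the converse, take pure product states $\psi,\psi'$ and set $x_i=\operatorname{Tr}[\psi_i\psi_i']$. For the erasure channel, Lemma 2.2 applied in each sector gives

$$
\Omega\ge\tfrac12\prod_i\big(x_i+(1-x_i)p\big)\ge\tfrac12\,p^{\,n-\Sigma(\psi,\psi')}.
$$

For $\mathcal D_\eta$, each single-site output has eigenvalues $\lambda_\pm=(1\pm\eta)/2$. Apply Lemma 2.2 to the two product eigenbases, and group the terms by the set $W$ of sites where the two sign labels differ. With $h=|W|$, this gives

$$
\Omega\ge\frac12\sum_W\prod_{i\in W}(1-x_i)\prod_{i\notin W}x_i\sum_{j=0}^h\binom hj\min\{\lambda_+^j\lambda_-^{h-j},\lambda_-^j\lambda_+^{h-j}\}.
$$

The term $j=\lfloor h/2\rfloor$ is at least $c_\eta(1-\eta^2)^{h/2}/(n+1)$, where $c_\eta>0$ depends only on $\eta$. The weights on $W$ form a probability distribution under which $h$ has mean $n-\Sigma(\psi,\psi')$. Jensen's inequality gives

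$$
\Omega\ge\frac{c_\eta}{2(n+1)}(1-\eta^2)^{(n-\Sigma(\psi,\psi'))/2}.
$$

Lemma 2.3 completes the proof in both cases. ∎

## 3 A state that obeys many noncommuting constraints

In a product state, a count over $\nu$ sites exceeds its mean by $\delta\nu$ with probability about $e^{-c\nu}$, for a fixed constant $c$. Our codes require a much larger constant in this exponent, for many counts at once. Projecting onto each constraint in turn does not suffice, because later projections disturb earlier ones.

We replace the projections by truncated inclusion–exclusion sums. Each term of such a sum touches so few sites of a noncommuting count that it cannot change that count by much.

Suppose that $n=L\nu$ sites are partitioned in at most $r$ ways, which we call *directions*. Direction $b$ divides the sites into $L$ *slabs* $\Gamma_{b,y}$ of size $\nu$, indexed by $y\in\mathbb Z_L$. Assume that any two slabs of different directions share exactly $\nu/L$ sites. Fix a single-site unit vector $u$ and a single-site projector $h_b$ for each direction, and set

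$$
\kappa_b=\langle u|h_b|u\rangle,\qquad H_{b,y}=\sum_{i\in\Gamma_{b,y}}h_b^{(i)}.
$$

**Lemma 3.1 (Simultaneous suppression of tails).** *For every $\delta\in(0,1)$, there is a vector $\chi$ with $\|\chi-u^{\otimes n}\|\le2^{rL}e^{-\delta^2\nu}$ such that, for all $b$ and $y$,*

$$
\big\|\{H_{b,y}>(\kappa_b+2\delta)\nu\}\,\chi\big\|^2\le4^{rL}\exp\Big(-\frac{\delta^3L}{4r}\,\nu\Big). \tag{3.1}
$$

*Proof.* Set $\Pi_{b,y}=\{H_{b,y}>(\kappa_b+\delta)\nu\}$. For a fixed $b$, these projectors act on disjoint sets of sites. With $J=\lfloor\delta L/(2r)\rfloor$, define

$$
\Pi_{b,A}=\prod_{y\in A}\Pi_{b,y},\qquad
F_b=\sum_{A\subseteq\mathbb Z_L,\ |A|\le J}(-1)^{|A|}\Pi_{b,A},\qquad
\chi=\Big(\prod_bF_b\Big)u^{\otimes n},
$$

where the last product is taken in any fixed order.

Expanding this product gives at most $2^{rL}$ terms. In every term other than the identity, the first nontrivial factor to act on $u^{\otimes n}$ is some $\Pi_{b,y}$. Hoeffding's inequality gives $\|\Pi_{b,y}u^{\otimes n}\|^2\le e^{-2\delta^2\nu}$, which proves the first assertion.

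Now fix $b$ and $y$, and write $\chi=F'F_bF''u^{\otimes n}$, where $F'$ and $F''$ collect the other directions. Each term $V$ in the expansion of $F'$ or $F''$ is a contraction supported on at most $rJ$ slabs of directions other than $b$. Its support meets each slab $\Gamma_{b,z}$ in at most $rJ\nu/L\le\delta\nu/2$ sites. Let $H^V_{b,z}$ be the sum defining $H_{b,z}$ with those sites omitted. It commutes with $V$ and with $H_{b,z}$, and

$$
H^V_{b,z}\le H_{b,z}\le H^V_{b,z}+\tfrac12\delta\nu. \tag{3.2}
$$

We treat the three factors of $\chi$ from left to right.

*The later filters.* Let $P=\{H_{b,y}>(\kappa_b+2\delta)\nu\}$. For a term $V$ of $F'$, let $P^V=\{H^V_{b,y}>(\kappa_b+\delta)\nu\}$. By (3.2), $P\le P^V\le\Pi_{b,y}$. Hence

$$
PV=PP^VV=PVP^V=PVP^V\Pi_{b,y}=PV\Pi_{b,y}.
$$

Summing over $V$ gives $PF'=PF'\Pi_{b,y}$.

*The filter in direction $b$.* In $\Pi_{b,y}F_b$, the terms indexed by $A$ and $A\cup\{y\}$ cancel whenever $y\notin A$ and $|A|<J$. What remains is

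$$
\Pi_{b,y}F_b=(-1)^J\sum_{A\ni y,\ |A|=J+1}\Pi_{b,A}.
$$

*The earlier filters.* Let $V$ be a term of $F''$ and let $|A|=J+1$. By (3.2),

$$
\Pi_{b,A}\le\widetilde\Pi:=\prod_{z\in A}\{H^V_{b,z}>(\kappa_b+\delta/2)\nu\}.
$$

The projector $\widetilde\Pi$ commutes with $V$, so $\|\Pi_{b,A}Vu^{\otimes n}\|\le\|\widetilde\Pi u^{\otimes n}\|$. In the state $u^{\otimes n}$, the counts $H^V_{b,z}$ are independent, and each is stochastically dominated by a binomial variable with parameters $\nu$ and $\kappa_b$. Hoeffding's inequality gives

$$
\|\Pi_{b,A}Vu^{\otimes n}\|^2\le e^{-(J+1)\delta^2\nu/2}\le e^{-\delta^3L\nu/(4r)}.
$$

These three steps express $P\chi$ as a sum of at most $2^{rL}$ vectors whose squared norms obey the last bound. The triangle inequality proves (3.1). ∎

We will let $\nu\to\infty$ with $r$, $L$, and $\delta$ fixed. The prefactors are then constants and $\|\chi\|\to1$. The gain over a product state is the factor $L$ in the exponent of (3.1).

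## 4 Entangled codes that outperform every separable erasure code

We use each input system to carry a classical label and a small quantum system. Two codewords can be confused only if all surviving sites lie in the slab where their labels agree. Lemma 3.1 reduces the cost of that slab.

### 4.1 The inner code

Let $u_1,\dots,u_r\in\mathbb C^k$ be unit vectors, with $r,k\ge2$, and set

$$
\kappa_{ab}=\tfrac12\Big(1-\sqrt{1-|\langle u_a|u_b\rangle|^2}\Big).
$$

For $a\ne b$, the optimal symmetric test between $u_a$ and $u_b$ provides projectors with $h_{ab}+h_{ba}=I$ and $\langle u_a|h_{ab}|u_a\rangle=\kappa_{ab}$. Choose parameters $\gamma_{ab}=\gamma_{ba}\in(0,1]$, and define

$$
\varphi_{aa}=\ell,\qquad
\varphi_{ab}=(1-\kappa_{ab})\ln(1+\gamma_{ab})+\kappa_{ab}\ln\Big(1+\frac{t^2}{\gamma_{ab}}\Big)\quad(a\neq b).
$$

For squared overlap $x$, fixed $\gamma_{ab}$, and small $p$, the cost $\varphi_{ab}$ is about $(1-\sqrt{1-x})\ell$. A classical code pays $x\ell$ for the same average overlap. The ratio tends to $1/2$ as $x\to0$, which explains the factor of two in (1.2).

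**Proposition 4.1 (Achievable exponent).** *Let $p\le1/2$, $\delta\in(0,1)$, $L=\lfloor d/k\rfloor$, and $\Lambda\ge\max_{a\ne b}\ln(1+t^2/\gamma_{ab})$. If $L\ge4r\Lambda/\delta^3$, then*

$$
\underline E_0\ge\ell-\frac1L\Big(\frac1{r^2}\sum_{a,b}\varphi_{ab}+2\delta\Lambda\Big). \tag{4.1}
$$

*Proof.* Embed $\mathbb C^L\otimes\mathbb C^k$ in $\mathbb C^d$. Index the sites by pairs $(s,l)\in\mathbb Z_L^r\times[N]$, so that $n=NL^r$, and put $\nu=n/L$.

For each $a$, apply Lemma 3.1 with the vector $u_a$, the directions $b\ne a$, the slabs $\{s_b-s_a=y\}$, and the projectors $h_{ab}$. Two slabs of different directions share $n/L^2$ sites, as required. For large $N$, let $\psi^a\in(\mathbb C^k)^{\otimes n}$ be the resulting vector, normalized. The inner code has the $rL$ codewords

$$
\Psi^{a,j}=\Big(\bigotimes_{(s,l)}|j+s_a\rangle\Big)\otimes\psi^a,\qquad a\in[r],\ j\in\mathbb Z_L.
$$

Let $Q$ denote the overlap between the outputs of $\Psi^{a,j}$ and $\Psi^{b,j'}$.

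If $a=b$, then $Q=1$ for $j=j'$. For $j\ne j'$ the labels differ at every site, so $Q=p^n$. The average of $-n^{-1}\ln Q$ over $j$ and $j'$ is thus $\ell-\varphi_{aa}/L$.

If $a\ne b$, the labels agree exactly on $\Gamma=\{s_b-s_a=j-j'\}$. This set is a slab of direction $b$ for $\psi^a$ and a slab of direction $a$ for $\psi^b$. Sectors containing a site outside $\Gamma$ contribute zero, so

$$
Q=p^n\sum_{S\subseteq\Gamma}t^{|S|}Q(\psi^a_S,\psi^b_S).
$$

Write $\gamma=\gamma_{ab}$ and $T=(t/\gamma)h_{ab}+(\gamma/t)h_{ba}$. Apply (2.1) with $T^{\otimes S}$ to each term, and then apply the Cauchy–Schwarz inequality to the sum. This gives

$$
Q^2\le p^{2n}\,\langle\psi^a|(I+tT)^{\otimes\Gamma}|\psi^a\rangle\,\langle\psi^b|(I+tT^{-1})^{\otimes\Gamma}|\psi^b\rangle. \tag{4.2}
$$

Let $H=\sum_{i\in\Gamma}h_{ab}^{(i)}$ and $\lambda=(1+t^2/\gamma)/(1+\gamma)$. Then $(I+tT)^{\otimes\Gamma}=(1+\gamma)^\nu\lambda^H$. Since $t\ge1$, we have $0\le\ln\lambda\le\Lambda\le\delta^3L/(4r)$. By (3.1), as $N\to\infty$,

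$$
\langle\psi^a|\lambda^H|\psi^a\rangle\le\lambda^{(\kappa_{ab}+2\delta)\nu}+O(1)\,\lambda^\nu e^{-\delta^3L\nu/(4r)}\le O(1)\,\lambda^{(\kappa_{ab}+2\delta)\nu}.
$$

Exchanging $a$ and $b$ inverts $T$, so the second factor in (4.2) obeys the same bound. Therefore

$$
-\ln Q\ge n\ell-\nu(\varphi_{ab}+2\delta\Lambda)-O(1).
$$

Apply Lemma 2.1 and let $N\to\infty$. ∎

### 4.2 Two choices of signal states

**Theorem 4.2 (Entanglement advantage for the erasure channel).**

*(i) If $0<p\le1/5$ and $d\ge4\times10^{17}\,\ell$, then $\underline E_0\ge(1-0.998/d)\ell>E_0^{\rm sep}$.*

*(ii) For every $\epsilon>0$, there are $p_\epsilon>0$ and $C_\epsilon<\infty$ such that*

$$
\underline E_0\ge\Big(1-\frac{1/2+\epsilon}{d}\Big)\ell\qquad\text{whenever }0<p\le p_\epsilon\text{ and }d\ge C_\epsilon\ell.
$$

*Proof.* (i) Take $k=2$, $r=4$, and the states $|0\rangle,|1\rangle,|+\rangle,|-\rangle$. Set $\delta=10^{-5}$.

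For the four ordered orthogonal pairs, choose $\gamma_{ab}=\delta$, so that $\varphi_{ab}\le\delta$. For the eight ordered pairs with squared overlap $1/2$, choose $\gamma_{ab}=1/5$. With $\kappa=(1-2^{-1/2})/2$, their cost satisfies

$$
(1-\kappa)\ln\tfrac65+\kappa\ln(1+5t^2)\le0.497\ln(1+t)\qquad\text{for }t\ge4. \tag{4.3}
$$

Indeed, at $t=4$ the left side is less than $0.7992$ and the right side exceeds $0.7998$. For $t\ge4$, the derivative of the left side is less than $2\kappa/t<0.375/(1+t)$.

Since $\ell\ge\ln5$, we have $\ln(1+t^2/\delta)\le2\ell+\ln10^5\le10\ell$. We may thus take $\Lambda=10\ell$, and the assumption on $d$ gives $L\ge4r\Lambda/\delta^3$. The expression in parentheses in (4.1) is at most

$$
\tfrac14\ell+\tfrac14\delta+\tfrac12(0.497\,\ell)+20\delta\ell\le0.4988\,\ell.
$$

The claim follows from $d/L\le2.0001$.

(ii) Fix $k\ge2$ and take the $r=2^k$ vectors in $\{\pm k^{-1/2}\}^k$. Choose $\gamma_{ab}=1$, $\Lambda=2\ell$, and $\delta=k^{-2}$. Let $x=|\langle u_a|u_b\rangle|^2$. For every pair, including $a=b$,

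$$
\varphi_{ab}\le\ln2+(1-\sqrt{1-x})\ell\le\ln2+\tfrac12(x+x^2)\ell.
$$

For independent uniform $a$ and $b$, we have $\mathbb E[x]=1/k$ and $\mathbb E[x^2]\le3/k^2$. Suppose that $\ell\ge k^2$ and $L\ge2^{k+3}k^6\ell$. Proposition 4.1 then gives

$$
\ell-\underline E_0\le\frac{\ell}{kL}\Big(\frac12+\frac7k\Big)\le\frac\ell d\Big(\frac12+\frac8k\Big),
$$

where the last step uses $d\le k(L+1)$. Choose $k\ge8/\epsilon$. ∎

## 5 Converses for arbitrary codewords

We now bound the error of two arbitrary pure codewords $\psi,\psi'$ in terms of $\Sigma(\psi,\psi')$. Their erasure-channel outputs have $\Omega=p^nZ$, where

$$
Z=\sum_{S\subseteq[n]}t^{|S|}\,\Omega(\psi_S,\psi'_S).
$$

Our aim is a lower bound on $Z$ that does not involve the dimension. We obtain it by changing $\psi$ into $\psi'$ one site at a time.

### 5.1 Changing one site in the presence of side information

For a site $i$ and sets $B,C\subseteq[n]\setminus\{i\}$, define

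$$
\Omega_i(B,C)=\Omega\big(\psi'_B\otimes\psi_{iC},\ \psi'_{Bi}\otimes\psi_C\big).
$$

The registers $B$ and $C$ come from separate copies of the $n$ sites, so the two index sets may overlap. The task is to decide whether system $i$ came from $\psi$ or from $\psi'$. Enlarging $B$ or $C$ cannot increase $\Omega_i(B,C)$.

Entanglement between $i$ and the side information can make this task much easier, as in dense coding. The next lemma shows that it cannot do so for a set and its complement at once.

**Lemma 5.1 (Random side information).** *If $B$ and $C$ are independent uniformly random subsets of $[n]\setminus\{i\}$, then $\mathbb E\,\Omega_i(B,C)\ge\frac12\operatorname{Tr}[\psi_i\psi'_i]$.*

*Proof.* Let $\bar C$ be the complement of $C$ in $[n]\setminus\{i\}$. Let $P^S_\lambda$ be the spectral projector of $\psi_S$ for an eigenvalue $\lambda>0$. The Schmidt decomposition gives $P^{iC}_\lambda|\psi\rangle=P^{\bar C}_\lambda|\psi\rangle$. Hence

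$$
\sigma_C(\lambda,\mu):=\operatorname{Tr}_{C\bar C}\big[(P^C_\mu\otimes P^{\bar C}_\lambda)\psi\big]=\lambda\operatorname{Tr}_C\big[P^C_\mu P^{iC}_\lambda\big].
$$

The first expression shows that these operators on site $i$ are positive semidefinite, that they sum to $\psi_i$, and that

$$
\sigma_{\bar C}(\mu,\lambda)=\sigma_C(\lambda,\mu). \tag{5.1}
$$

Define $P'^S_{\lambda'}$ and $\sigma'_B(\lambda',\mu')$ from $\psi'$ in the same way.

The first state in $\Omega_i(B,C)$ has eigenvalue $\mu'\lambda$ on $P'^B_{\mu'}\otimes P^{iC}_\lambda$. The second has eigenvalue $\lambda'\mu$ on $P'^{Bi}_{\lambda'}\otimes P^C_\mu$. The product of these two projectors has trace $\operatorname{Tr}[\sigma_C(\lambda,\mu)\sigma'_B(\lambda',\mu')]/(\lambda\lambda')$. Lemma 2.2 therefore gives

$$
\Omega_i(B,C)\ge\sum_{\lambda,\mu,\lambda',\mu'}\frac{\operatorname{Tr}[\sigma_C(\lambda,\mu)\,\sigma'_B(\lambda',\mu')]}{v+v'},\qquad v=\frac\lambda\mu,\quad v'=\frac{\lambda'}{\mu'}.
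$$

By (5.1), complementing $C$ preserves the numerators and replaces $v$ by $1/v$. Complementing $B$ does the same for $v'$. The four resulting coefficients sum to

$$
\frac1{v+v'}+\frac1{1/v+1/v'}+\frac1{1/v+v'}+\frac1{v+1/v'}=\frac{1+vv'}{v+v'}+\frac{v+v'}{1+vv'}\ge2.
$$

The numerators are nonnegative and sum to $\operatorname{Tr}[\psi_i\psi_i']$. The four pairs of sets are equally likely, which proves the lemma. ∎

### 5.2 From the erasure decoder to a Lipschitz observable

We next combine the optimal tests for all erasure patterns into one observable. Its mean separates the two codewords, while each site has only a bounded influence on it.

**Proposition 5.2 (Dimension-free pair bound).** *For all pure states $\psi,\psi'$ and every $s>0$,*

$$
\ln(4Z)\ge\frac{\Sigma(\psi,\psi')}4\ln(1+s)-\frac n2\ln\Big(1+\frac st\Big). \tag{5.2}
$$

*Proof.* Let $P_S$ be a projector on the sites $S$ that attains $\Omega(\psi_S,\psi_S')$, and set

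$$
G_S=I+\frac1Z\sum_{U\subseteq S}t^{|U|}(I-P_U).
$$

This operator acts on $S$ and increases with $S$. By the definition of $Z$, we have $\langle G_S\rangle_{\psi'}\le2$ and $\langle P_S\rangle_\psi\le Zt^{-|S|}$. Keeping only the term $U=S$ gives $G_S^{-1}\le P_S+Zt^{-|S|}I$, and hence $\langle G_S^{-1}\rangle_\psi\le2Zt^{-|S|}$.

For $T\subseteq[n]$, define

$$
W_T=\sum_{S\subseteq T}s^{|S|}G_S^{-1},\qquad H_T=\ln W_T.
$$

Then $\langle W_T\rangle_\psi\le2Z(1+s/t)^{|T|}$ and $W_T\ge(1+s)^{|T|}G_T^{-1}$. Jensen's inequality and operator monotonicity of the logarithm give

$$
\langle H_T\rangle_{\psi'}-\langle H_T\rangle_\psi\ge|T|\ln(1+s)-|T|\ln(1+s/t)-\ln(4Z). \tag{5.3}
$$

For $i\in T$, the inequalities $0\le G_{S\cup\{i\}}^{-1}\le G_S^{-1}$ imply $W_{T\setminus\{i\}}\le W_T\le(1+s)W_{T\setminus\{i\}}$. Consequently,

$$
0\le H_T-H_{T\setminus\{i\}}\le\ln(1+s)\,I. \tag{5.4}
$$

Let $B_i=\{j\in T:j<i\}$ and $C_i=\{j\in T:j>i\}$. Pass from $\psi_T$ to $\psi'_T$ by the steps

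$$
\psi'_{B_i}\otimes\psi_{iC_i}\longmapsto\psi'_{B_ii}\otimes\psi_{C_i},
$$

taking $i\in T$ in increasing order. Step $i$ preserves the marginal on $T\setminus\{i\}$, and therefore the mean of $H_{T\setminus\{i\}}$. By (5.4), it raises the mean of $H_T$ by at most $(1-\Omega_i(B_i,C_i))\ln(1+s)$. Summing over the steps and comparing with (5.3), we obtain

$$
\ln(4Z)\ge\ln(1+s)\sum_{i\in T}\Omega_i(B_i,C_i)-|T|\ln(1+s/t). \tag{5.5}
$$

Now choose $T$ uniformly at random. Conditional on $i\in T$, the sets $B_i$ and $C_i$ are independent uniform subsets of the sites before and after $i$. Add to $B_i$ a fresh uniform subset of the sites after $i$, and add to $C_i$ a fresh uniform subset of the sites before $i$. The enlarged sets have the distribution in Lemma 5.1, and enlargement cannot increase $\Omega_i$. Thus

$$
\mathbb E[\Omega_i(B_i,C_i)\mid i\in T]\ge\tfrac12\operatorname{Tr}[\psi_i\psi_i'].
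$$

Averaging (5.5) over $T$ proves (5.2). ∎

### 5.3 The three-way separation

**Theorem 5.3 (Upper bounds without feedback).** *For every $d\ge2$, $0<p<1$, and $R>0$,*

$$
\overline E(R)\le\ell-\max\Big\{\frac{\ell-\ln(2ed)}{4d},\ \frac{\ln(1+dt)}{d^2}\Big\}.
$$

*Proof.* Lemma 2.3 supplies a pair of codewords with $\Sigma\ge n/d-o(n)$ and $p^nZ\le4\varepsilon^*$. For the first bound, take $s=t/(2d)$ in (5.2), and use

$$
1+s\ge\frac{1+t}{2d},\qquad \ln\Big(1+\frac st\Big)\le\frac1{2d}.
$$

For the second bound, let $\Phi_i$ be the projector onto the standard maximally entangled state of two copies of site $i$. Take expectations in $\psi\otimes\overline{\psi'}$, so that $\operatorname{Tr}[\psi_S\psi_S']=d^{|S|}\langle\prod_{i\in S}\Phi_i\rangle$. Lemma 2.2 and Jensen's inequality give

$$
2Z\ge\Big\langle\prod_i(I+dt\,\Phi_i)\Big\rangle=\big\langle(1+dt)^{\sum_i\Phi_i}\big\rangle\ge(1+dt)^{\Sigma(\psi,\psi')/d}.
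$$

Inserting $\Sigma\ge n/d-o(n)$ completes the proof. ∎

**Corollary 5.4 (Separable, entangled, and feedback-assisted codes).** *For every $d\ge2$ and $0<p<1$, we have $\overline E(R)<E^{\rm fb}(R)$ for all sufficiently small $R>0$. Under the assumptions of Theorem 4.2(i), the whole chain (1.3) holds for all sufficiently small $R>0$. The bounds (1.2) hold along every sequence of channels with $\ell/\ln d\to\infty$ and $\ell/d\to0$.*

*Proof.* The second bound of Theorem 5.3 is strictly below $\ell=\lim_{R\downarrow0}E^{\rm fb}(R)$, which proves the first assertion. The second follows from Proposition 2.4 and Theorem 4.2(i). The third follows from Theorem 4.2(ii) and the first bound of Theorem 5.3. ∎

## 6 Spin-squeezed codes for the qubit depolarizing channel

The construction of Section 4 uses a large alphabet to make different constraints overlap rarely. For qubits we instead assign one collective mode to each competing message and squeeze all of these modes. We must check that the squeezing intended for other competitors does not spoil the test against a given one.

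### 6.1 Signal states and local tests

Write $g=\eta^2$ and $v(\theta)=\cos\theta\,|0\rangle+\sin\theta\,|1\rangle$. Fix an angle $\beta$ and an angle $\delta\in(0,\pi/2)$. For each letter $x=(j,\sigma)$ in $\mathcal X=\{0,1\}\times\{\pm1\}$, set

$$
\theta_x=j\pi/2+\sigma\beta,\qquad u_x=v(\theta_x),\qquad u_x^\perp=v(\theta_x+\pi/2).
$$

The table below defines a real shift $w_{xy}$ and an observable $O_{xy}$ for each pair of letters, where $\mathsf X$ and $\mathsf Z$ are Pauli matrices. Put $\tilde u_{xy}=u_x+w_{xy}u_x^\perp$. The last two columns record the means of $O_{xy}$ in $u_x$ and in the normalization of $\tilde u_{xy}$.

| $y$ | $w_{xy}$ | $O_{xy}$ | $\mu_{xy}$ | $\tilde\mu_{xy}$ |
|---|---|---|---|---|
| $(j,\sigma)$ | $0$ | $0$ | $0$ | $0$ |
| $(1-j,\sigma)$ | $0$ | $2u_xu_x^\dagger-I$ | $1$ | $1$ |
| $(j,-\sigma)$ | $\sigma\tan\delta$ | $(-1)^j\sigma\mathsf X$ | $\sin2\beta$ | $\sin(2\beta+2\delta)$ |
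| $(1-j,-\sigma)$ | $-\sigma\tan\delta$ | $(-1)^j\mathsf Z$ | $\cos2\beta$ | $\cos(2\beta-2\delta)$ |

We have $\sum_yw_{xy}=0$, $O_{yx}=-O_{xy}$, and $\tilde\mu_{yx}=\tilde\mu_{xy}$. Define the real positive definite matrices

$$
T_{xy}=\frac{I-\eta\tilde\mu_{xy}O_{xy}}{\sqrt{1-g\tilde\mu_{xy}^2}},\qquad
A_{xy}=\mathcal D_\eta(T_{xy})=\frac{I-g\tilde\mu_{xy}O_{xy}}{\sqrt{1-g\tilde\mu_{xy}^2}}.
$$

Then $T_{yx}=T_{xy}^{-1}$. Because $A_{xy}$, $\tilde u_{xy}$, and $u_x^\perp$ are real, every real $z$ satisfies

$$
\big\|A_{xy}^{1/2}(\tilde u_{xy}+\mathrm iz\,u_x^\perp)\big\|^2=\alpha_{xy}(1+\lambda_{xy}z^2)\le\alpha_{xy}e^{\lambda_{xy}z^2}, \tag{6.1}
$$

where

$$
\alpha_{xy}=(1+w_{xy}^2)\sqrt{1-g\tilde\mu_{xy}^2},\qquad
\lambda_{xy}=\frac{1+g\mu_{xy}\tilde\mu_{xy}}{(1+w_{xy}^2)(1-g\tilde\mu_{xy}^2)}.
$$

For independent uniform letters $x,y,y'$, set

$$
c_0=\max\big\{\mathbb E[\lambda_{xy}w_{xy}^2],\ \mathbb E[\lambda_{xy}w_{xy'}^2]\big\}.
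$$

The first entry controls the mode assigned to the competitor being tested. The second controls all the other modes.

### 6.2 The codewords and their exponent

**Proposition 6.1 (Achievable exponent with squeezing).** *For every $\beta$ and $\delta$ as above, $\underline E_0\ge-c_0-\mathbb E\ln\alpha_{xy}$. Explicitly,*

$$
\underline E_0\ge-\frac18\ln\Big[(1-g)\big(1-g\sin^2(2\beta+2\delta)\big)\big(1-g\cos^2(2\beta-2\delta)\big)\Big]+\ln\cos\delta-c_0. \tag{6.2}
$$

*Proof.* Fix $c>c_0$ and $K\ge2$. Take $n=N4^K$ sites, with $N$ sites of each type $(x_1,\dots,x_K)\in\mathcal X^K$. Let $\xi_1,\dots,\xi_K$ be independent centered Gaussian variables of variance $1/(cn)$. For $m\in[K]$, define

$$
\chi^m=\mathbb E_\xi\bigotimes_{\text{sites}}\big(u_{x_m}+\mathrm iz\,u_{x_m}^\perp\big),\qquad z=\sum_{l\ne m}\xi_l\,w_{x_mx_l},
$$

where $z$ depends on the type of the site. The inner product of $\chi^m$ with $\bigotimes u_{x_m}$ is one, so $\|\chi^m\|\ge1$. The codeword $\psi^m$ is the normalization of $\chi^m$.

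Fix a competitor $k\ne m$. For a vector-valued polynomial $f$, shifting the contour of the Gaussian integral by $-\mathrm i$ gives

$$
\mathbb E\,f(\mathrm i\xi_k)=e^{cn/2}\,\mathbb E\big[e^{\mathrm icn\xi_k}f(1+\mathrm i\xi_k)\big].
$$

The same vector $\chi^m$ therefore has a representation adapted to $k$:

$$
\chi^m=e^{cn/2}\,\mathbb E_\xi\Big[e^{\mathrm icn\xi_k}\bigotimes_{\text{sites}}\big(\tilde u_{x_mx_k}+\mathrm iz\,u_{x_m}^\perp\big)\Big].
$$

Let $A=\bigotimes_{\text{sites}}A_{x_mx_k}$. The triangle inequality and (6.1) give

$$
\|A^{1/2}\chi^m\|\le\exp\Big(\frac n2\big(c+\mathbb E\ln\alpha_{xy}\big)\Big)\;\mathbb E_\xi\exp\Big(\frac12\sum_{\text{sites}}\lambda_{x_mx_k}z^2\Big). \tag{6.3}
$$

Consider a mixed term $\xi_l\xi_{l'}$ with $l\neq l'$ in the last sum. At least one of its indices, say $l'$, differs from $k$. Summing over $x_{l'}$ then removes the term, because $\sum_yw_{xy}=0$. Each $\xi_l^2$ has coefficient at most $nc_0$. The last expectation in (6.3) is thus at most $(1-c_0/c)^{-(K-1)/2}$, which does not depend on $N$.

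Now apply (2.1) to the outputs of $\psi^m$ and $\psi^k$, with $T=\bigotimes T_{x_mx_k}$. The first factor is $\langle\psi^m|A|\psi^m\rangle$. The second is the same expression with $m$ and $k$ exchanged. As $N\to\infty$, we obtain

$$
-\ln Q\ge n\big(-c-\mathbb E\ln\alpha_{xy}\big)-O(1).
$$

Lemma 2.1 gives $\underline E_0\ge(1-1/K)(-c-\mathbb E\ln\alpha_{xy})$. Let $K\to\infty$ and $c\downarrow c_0$. Substituting the table gives (6.2). ∎

**Theorem 6.2 (Entanglement advantage for the qubit depolarizing channel).** *If $0<\eta^2<2/3$, then*

$$
\underline E_0>-\tfrac14\ln(1-\eta^2)=E_0^{\rm sep}.
$$

*Consequently, $\underline E(R)>\overline E^{\rm sep}(R)$ for all sufficiently small $R>0$. As $\eta\to0$, we have $\underline E_0\ge E_0^{\rm sep}+\eta^4/32-O(\eta^6)$.*

*Proof.* Fix $g$, choose $\beta=(2-g)\delta/g$, and let $\delta\to0$. Up to errors $O(\delta^2)$, the coefficient $\lambda_{xy}$ equals $1$ in the first and third rows of the table, and $(1+g)/(1-g)$ in the other two. Both entries in the definition of $c_0$ therefore equal

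$$
\frac{\delta^2}{2(1-g)}+O(\delta^4).
$$

The right side of (6.2) exceeds $-\frac14\ln(1-g)$ by

$$
\frac g2(\beta+\delta)^2-\frac{g}{2(1-g)}(\beta-\delta)^2-\frac{\delta^2}2-\frac{\delta^2}{2(1-g)}+O(\delta^4).
$$

Since $\beta+\delta=2\delta/g$ and $\beta-\delta=2(1-g)\delta/g$, the first two terms sum to $2\delta^2$. The excess is thus

$$
\frac{2-3g}{2(1-g)}\,\delta^2+O(\delta^4),
$$

which is positive for small $\delta$ when $g<2/3$. Proposition 2.4 gives the assertion at positive rates.

For the last assertion, take $\beta=\pi/8$ and $\delta=g/4$, and let $g\to0$. Both squared trigonometric functions in (6.2) equal $(1+\sin g)/2$, and $c_0-\ln\cos\delta=g^2/16+O(g^3)$. The bound becomes $g/4+5g^2/32+O(g^3)$, whereas $E_0^{\rm sep}=g/4+g^2/8+O(g^3)$. ∎

## 7 Conclusion

### 7.1 Summary of results

Entangled codewords improve the low-rate error exponent of the erasure channel when $p\le1/5$ and $d$ is a sufficiently large multiple of $\ln(1/p)$. This answers the question of [Wil26] affirmatively in that range. When $\ln d\ll\ln(1/p)\ll d$, our bounds determine the remaining gap to the zero-rate feedback exponent within a factor of $2+o(1)$. Feedback retains a strict low-rate advantage for every $d\ge2$ and $0<p<1$. Entangled codewords also improve the low-rate exponent of the qubit depolarizing channel for $0<\eta^2<2/3$.

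### 7.2 Directions for future research

Our erasure construction requires very large dimensions. We have not decided whether entanglement helps on the qubit erasure channel, or on any erasure channel with $p\ge1/2$. The depolarizing channel with $\eta^2\ge2/3$ also remains open.

It would be useful to close the factor of two in (1.2). Our converse loses this factor by interpolating on only half of the sites, which is what makes Lemma 5.1 applicable.

Finally, all of our codes have positive error probability. We do not know whether entangled codewords can exceed the classical Plotkin bound when the message must be recovered exactly from every sufficiently large set of sites.
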